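# How Bayesian Is Discount Regularization? The Value of Memory under the Implied Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Rathnam et al. (2023) showed that planning with a reduced discount factor amounts to planning with the posterior mean of the transition matrix under a particular Dirichlet prior. A Bayesian who held that prior would maximize posterior expected return instead, and would keep learning while acting. We ask how much such an agent can gain, and how much memory it needs. We prove that, under any product of Dirichlet distributions, a controller with $B$ memory states earns exactly what a stationary policy earns in the mean model after at most $B$ pseudo-counts are moved in each row. We then show that, if the implied prior has magnitude at least $\alpha$ at every state-action pair, the largest possible gain per step over discount regularization is

$$\Theta\Big(\min\Big\{1,\ \frac B\alpha,\ \sqrt{\frac{\log 2B}{\alpha}}\Big\}\Big).$$

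The constants do not depend on the number of states, the number of actions, or either horizon. The guarantee needs both features of the implied prior that have been regarded as defects: its common mean and its growth with the data.

## 1 Introduction

In certainty equivalence reinforcement learning (RL), an agent estimates a model and plans as though the estimate were correct. Discount regularization shortens the horizon used in this plan. Rathnam et al. (2023) interpret it as a Dirichlet prior and identify two unintended consequences: the prior has the same mean at every state-action pair, and it is stronger where there is more data.

Their equivalence concerns only the posterior *mean*. Return is nonlinear in the transition matrix, so the best policy for the mean model need not have the best expected return. An agent can also remember what it sees after deployment. We therefore take the implied prior at face value and ask how far the discount-regularized policy is from the best controller with a given amount of memory.

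Our first result is a second equivalence: each memory state is worth at most one pseudo-count per row. It follows that discount regularization is within $2/\alpha$ per step of the best stationary policy.

Our main result gives the worst-case value of every memory size, up to universal constants. The gain grows linearly until about $\sqrt{\alpha\log\alpha}$ memory states, and only as $\sqrt{\log B}$ afterwards. A constant gain requires exponentially many states in $\alpha$.

Finally, we show that each unintended consequence is needed. If the prior mean varies between rows, about $\alpha$ memory states can give a constant gain. If the prior magnitude is fixed, a stationary policy can.

## 2 Related Works

Jiang et al. (2015) explain the benefit of a short planning horizon through the size of the policy class, and Amit et al. (2020) study it as a regularizer. Rathnam et al. (2023) derive the implied prior. They set its strength by the error of the estimated matrix, and note that this does not guarantee a good policy. Our guarantees are on return.

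Optimal behavior under a posterior is described by a Bayes-adaptive MDP (Duff, 2002). Mannor et al. (2007) approximate the bias of the mean model for a fixed policy, and Dimitrakakis (2011) computes policies that improve on it. For Dirichlet rows, the Bayes-optimal value can be bounded by adding a reward bonus (Kolter & Ng, 2009), or by adding as many artificial counts as there are steps in the horizon (Araya-López et al., 2012). These bounds deteriorate as the true horizon grows. Ours replace the horizon by the size of the memory.

The closest result to Theorem 1 comes from random walks in random environments. Enriquez & Sabot (2006) combine the auxiliary chain of Kalikow (1981) with Dirichlet integration by parts. Their calculation is essentially our case $B=1$, for walks on a lattice. We extend it with the Markov chain tree theorem, which Leighton & Rivest (1986) used in a similar way for finite-memory estimation. Testing by rare runs of successes, which we use in the lower bound, is a classical finite-memory device (see Hellman & Cover, 1970).

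The logarithmic upper bound fixes one value in the Bellman equation to remove its dependence on a row. This idea is due to Agarwal et al. (2020); see Zurek & Chen (2026) for sharp frequentist bounds on certainty equivalence. We know of no earlier characterization of the value of memory under a Dirichlet posterior.

## 3 Background and Notation

**Markov Decision Process.** The state space $S$ and the action sets are finite, and $x=(s,a)$ denotes a state-action pair. Rewards $r(x)\in[0,1]$, the initial distribution $\rho$ and the discount factor $\gamma<1$ are known. The transition rows $T(x)$ are unknown. The data contain $c(x,s')$ transitions from $x$ to $s'$, with total $c(x)\ge1$ and maximum likelihood estimate $\hat T$. We write $\mu f=\sum_s\mu(s)f(s)$.

**Discount Regularization.** Fix a planning discount factor $0<\gamma_p<\gamma$, and let $h=1/(1-\gamma_p)$. Let $V:S\to[0,h]$ be the optimal value function for $(\hat T,\gamma_p)$, and let $\pi_p$ be a deterministic optimal policy.

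**Implied Posterior.** Let $\nu$ be any distribution on $S$. The implied prior at $x$ has mean $\nu$ and magnitude $\alpha(x)=c(x)(\gamma-\gamma_p)/\gamma_p$. Under the posterior, the rows are independent and

$$T(x)\sim\mathrm{Dirichlet}(\beta(x)),\qquad \beta(x,s')=c(x,s')+\alpha(x)\nu(s').$$

A coordinate with parameter zero equals zero. Put $m(x)=c(x)+\alpha(x)$ and $\epsilon=1-\gamma_p/\gamma$, so that $\alpha(x)/m(x)=\epsilon\le1/h$.

The posterior mean is $\bar T(x)=(1-\epsilon)\hat T(x)+\epsilon\nu$. Rathnam et al. prove that $\pi_p$ is optimal for $(\bar T,\gamma)$. Substitution in the Bellman equation shows that the optimal value function of this mean model is

$$\bar V=V+\frac{\gamma-\gamma_p}{1-\gamma}\,\nu V.\tag{1}$$

We write $\bar J=(1-\gamma)\rho\bar V$.

**Controllers.** A $B$-state controller has a memory $z\in\{1,\dots,B\}$. It draws an action from a distribution depending on $(s,z)$, and its next memory from a distribution depending on $(s,z,a,s')$. These distributions and the initial memory may depend on the data and the prior, but not on $T$. Stationary policies are the case $B=1$. The Bayesian return per step is

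$$J(\pi)=\mathbb E\sum_x d_T(x)r(x),\qquad d_T(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(x_t=x\mid T).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

## 4 An Equivalent Model for Every Controller: Memory as Pseudo-Counts

### 4.1 Equivalence Theorem and Proof

The following result holds for arbitrary Dirichlet parameters.

**Theorem 1.** *Let the rows $T(x)\sim\mathrm{Dirichlet}(\beta(x))$ be independent, with parameter totals $m(x)$. For every $B$-state controller $\pi$, there are nonnegative parameters $\tilde\beta(x)$ with the same totals and*

$$\tfrac12\|\tilde\beta(x)-\beta(x)\|_1\le B\quad\text{for all }x,$$

*such that $\mathbb E d_T$ is the occupancy measure of a stationary policy in the model $\tilde T(x)=\tilde\beta(x)/m(x)$. That policy's return per step equals $J(\pi)$ for every reward function.*

*Proof.* There are three steps. (1) The averaged occupancy solves the flow equations of a reweighted model. (2) Occupancy is a ratio of polynomials of degree $B$ in any one row. (3) Reweighting by such a ratio moves at most $B$ pseudo-counts.

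**(1)** Let $\bar d=\mathbb E d_T$, and define $\tilde T(x)=\mathbb E[d_T(x)T(x)]/\bar d(x)$. If $\bar d(x)=0$, use the mean row. Taking expectations in the flow equations for $d_T$ gives

$$\sum_a\bar d(s',a)=(1-\gamma)\rho(s')+\gamma\sum_x\bar d(x)\tilde T(x,s').$$

Thus $\bar d$ is the occupancy measure in $\tilde T$ of the policy that chooses $a$ with probability proportional to $\bar d(s,a)$.

**(2)** Fix $x=(s,a)$, condition on the other rows, and write $p=T(x)$. Consider the chain on state-memory pairs that follows the controller with probability $\gamma$ and otherwise restarts from the initial distribution. Its unique stationary distribution is the discounted occupancy.

By the Markov chain tree theorem, the stationary mass of a node is proportional to the total weight of the spanning trees directed toward it. The weight of a tree is the product of its transition probabilities. A tree uses at most one edge out of each node. Only edges leaving the $B$ nodes $(s,z)$ depend on $p$, and they are affine in $p$ with nonnegative coefficients. Padding with factors $\sum_ip_i=1$, we obtain

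$$d_T(x)=f(p)=P(p)/Q(p),$$

where $P$ and $Q$ are homogeneous of degree $B$ with nonnegative coefficients, and $Q>0$ on the simplex.

**(3)** Delete the coordinates with $\beta_i=0$. Write $p_i=G_i/\sum_jG_j$ with independent $G_i\sim\mathrm{Gamma}(\beta_i)$, so that $f(p)=f(G)$. If $f$ is not identically zero, Euler's identity shows that the nonnegative numbers $G_i\partial_iP/P$ sum to $B$, as do the numbers $G_i\partial_iQ/Q$. In either case,

$$\sum_i|G_i\partial_if|\le2Bf.$$

Integration by parts against the gamma density gives $\mathbb E[(G_i-\beta_i)f]=\mathbb E[G_i\partial_if]$. The boundary terms vanish because $0\le f\le1$. Since $\sum_jG_j$ is independent of $p$, we also have $\mathbb E[G_if]=m(x)\mathbb E[p_if]$. Hence

$$\sum_i\big|m(x)\mathbb E[p_if]-\beta_i\mathbb Ef\big|\le2B\,\mathbb Ef.$$

Average over the other rows and divide by $\bar d(x)$. ∎

### 4.2 Consequence for Discount Regularization

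Return to the implied posterior. Let $A(x)=r(x)+\gamma\bar T(x)\bar V-\bar V(s)\le0$ be the advantage in the mean model. The flow equations in step (1) give

$$J(\pi)-\bar J=\sum_x\bar d(x)\big[A(x)+\gamma(\tilde T(x)-\bar T(x))\bar V\big].$$

By Eq. 1, the range of $\bar V$ has length at most $h$. The last term in the bracket therefore has absolute value at most $\gamma Bh/m(x)\le B/\alpha(x)$. The advantages vanish along $\pi_p$. So if $\alpha(x)\ge\alpha$ everywhere,

$$J(\pi)\le\bar J+\frac B\alpha,\qquad J(\pi_p)\ge\bar J-\frac1\alpha.\tag{2}$$

## 5 The Value of Memory under the Implied Prior

### 5.1 Main Theorem

Eq. 2 leaves open the possibility of a constant gain with about $\alpha$ memory states. Under the implied prior, exponentially more are needed.

Let $\Gamma(B,\alpha,\gamma_p)$ be the supremum of $J(\pi)-J(\pi_p)$ over all finite MDPs, all $\gamma\in(\gamma_p,1)$, all $\nu$, all data sets with $\min_x\alpha(x)\ge\alpha$, and all $B$-state controllers $\pi$.

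**Theorem 2.** *For all $B\ge1$, $\alpha\ge1$ and $\gamma_p\in[1/2,1)$,*

$$\Gamma(B,\alpha,\gamma_p)\asymp\min\Big\{1,\ \frac B\alpha,\ \sqrt{\frac{\log2B}{\alpha}}\Big\}.$$

*The upper bound holds for every $\gamma_p\in(0,1)$.*

We prove the upper bound here and the lower bound in Sec. 6. In the mean model, the prior occasionally resets the state to $\nu$, and only the controller's memory survives a reset. The difficulty is that a sampled model has no common reset distribution. Each row has its own random one, which may be concentrated on few states.

### 5.2 Episodes between Resets

Add a symbol $\dagger$ for a reset. The gamma representation of the Dirichlet distribution gives

$$T(x,s')=D(x,s')+D(x,\dagger)\,\nu_x(s'),$$

where $D(x)\sim\mathrm{Dirichlet}(c(x,\cdot),\alpha(x))$ on $S\cup\{\dagger\}$ and $\nu_x\sim\mathrm{Dirichlet}(\alpha(x)\nu)$. All of these vectors are independent.

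At each step of an *episode*, the controller acts and collects a reward. The episode then terminates with probability $1-\gamma$. Otherwise a successor is drawn from $D(x)$, and drawing $\dagger$ also ends the episode.

For an episode started at state $y$ with memory $z$, define the following functions of $D$:

- $R(y,z)$ is its expected reward.
- $\ell(y,z)$ is its expected length.
- $e(y,z,x)$ is the probability that it ends by drawing $\dagger$ from row $x$.

They satisfy

$$\sum_xe(y,z,x)=1-(1-\gamma)\ell(y,z)\le\gamma.\tag{3}$$

The first lemma says that one episode earns little more than discount regularization predicts. It is proved in Appendix A.

**Lemma 1.** *There is a universal constant $C$ such that, for $1\le q\le\alpha/C$ and every $(y,z)$,*

$$\|(R(y,z)-V(y))_+\|_q+\|\ell(y,z)-h\|_q\lesssim h\sqrt{q/\alpha}.$$

Next we strengthen the controller. After each reset, an oracle that knows $T$ chooses its memory. The resulting value $U$ solves

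$$U(y)=\max_z\Big[R(y,z)+\sum_xe(y,z,x)\,\nu_xU\Big].\tag{4}$$

By Eq. 3, the right side is a monotone contraction. The controller's own value, maximized over its initial memory, satisfies Eq. 4 with "$\le$". It is therefore at most $U$.

We summarize a function by a shortfall risk measure (Föllmer & Schied, 2002). Given $\zeta>0$ and an integer $q\ge1$, let $\Psi(f)$ be the unique solution $t$ of

$$\sum_y\nu(y)\Big(1+\frac{f(y)-t}{\zeta}\Big)_+^q=1.\tag{5}$$

This functional is monotone, with $\Psi(0)=0$ and $\Psi(f+t)=\Psi(f)+t$. Set

$$\psi=\Psi(U-V),\qquad X_x=\nu_xU-\nu V-\psi.$$

The second lemma says that a reset from any one row is worth little more than the common level $\nu V+\psi$, although $U$ depends on that row. It is proved in Appendix B.

**Lemma 2.** *If $q\le\alpha/16$, then for every $x$, conditionally on $D$,*

$$\|(X_x)_+\|_q\lesssim h\sqrt{q/\alpha}+\zeta/q+\zeta q/\alpha.$$

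### 5.3 Proof of the Upper Bound

We (1) combine the lemmas across memory states, (2) bound the common level, and (3) convert this into a bound on return.

**(1)** Let $C_0$ be a large universal constant, and take

$$q=\lceil\max\{C_0,\log(B\alpha)\}\rceil,\qquad\zeta=C_0h\sqrt{q/\alpha}.$$

We will show that $J(\pi)-\bar J\lesssim\sqrt{q/\alpha}$. This is trivial if $\alpha<C_0q$, so assume otherwise. Define

$$Z(y)=\max_z\Big[(R(y,z)-V(y))_++2|\ell(y,z)-h|+\sum_xe(y,z,x)(X_x)_+\Big].$$

The weights $e$ depend only on $D$ and sum to at most one. By Minkowski's inequality given $D$, the last sum obeys the bound of Lemma 2. The maximum over $z$ costs a factor $B^{1/q}\le3$ in $q$-norm. Thus $\|Z(y)\|_q\lesssim\zeta/C_0$, and we fix $C_0$ so that $\|Z(y)\|_q\le\zeta/3$ for every $y$.

**(2)** Let $j=(1-\gamma)(\nu V+\psi)$. Since $0\le U\le1/(1-\gamma)$ and $0\le V\le h\le 1/(1-\gamma)$, we have $|j|\le2$. Substitute $\nu_xU=\nu V+\psi+X_x$ in Eq. 4 and use Eq. 3. This gives

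$$U(y)\le V(y)+\psi+\nu V-jh+Z(y).\tag{6}$$

Suppose that $jh-\nu V\ge\zeta$. Then Eq. 6 gives $1+(U-V-\psi)/\zeta\le Z/\zeta$, and Eq. 5 forces $\sum_y\nu(y)Z(y)^q\ge\zeta^q$. By Markov's inequality, this event has probability at most $3^{-q}\le1/\alpha$.

**(3)** Outside that event, $j\le(\nu V+\zeta)/h$. Multiplying Eq. 6 by $1-\gamma$ and using Eq. 1,

$$\begin{aligned}(1-\gamma)U(y)&\le(1-\gamma)(V(y)+Z(y))+j\,(1-(1-\gamma)h)\\&\le(1-\gamma)\bar V(y)+\frac{Z(y)+\zeta}{h}.\end{aligned}$$

On the exceptional event, the return per step is at most one. Therefore

$$J(\pi)-\bar J\le\frac{2\zeta}h+\frac1\alpha\lesssim\sqrt{\frac{\log(2B\alpha)}{\alpha}}.$$

If $B\ge\sqrt\alpha$, then $\log(2B\alpha)\le3\log2B$. If $B<\sqrt\alpha$, the bound $B/\alpha$ of Eq. 2 is already $\lesssim\sqrt{\log(2B)/\alpha}$. Together with Eq. 2 and $0\le J\le1$, this proves the upper bound. ∎

## 6 Worst-Case Environments

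### 6.1 Procedure

Fix $\gamma_p\ge1/2$. Let $c$ be the least integer for which $\alpha_1=c(1-\gamma_p)/\gamma_p$ exceeds $\alpha$. Then $\alpha<\alpha_1\le\alpha+1$.

Uncertain rows receive $c$ observations. The other rows are *known*, meaning that their counts tend to infinity. Any row of the form $(1-\epsilon)p+\epsilon\nu$ arises in this limit, and returns are continuous in the rows at fixed $\gamma$.

We then let $\gamma\to1$. Returns converge to long-run average rewards, $\epsilon\to1-\gamma_p\le1/2$, and the prior magnitude of an uncertain row tends to $\alpha_1$. Since $\Gamma$ is a supremum, we may compute in these limits. Ties for the planner can be broken as we choose by arbitrarily small changes in rewards.

### 6.2 Proof of the Lower Bound

**Two-State Chain: a stationary policy can gain $\Omega(1/\alpha)$.** A good state pays 1 and a bad state pays 0. The good state has a risky action with exit probability $X\sim\mathrm{Beta}(b,m-b)$, where $b\ge1$ and $\mu=b/m\le1/2$. It also has a safe action with known exit probability $\mu$. The bad state returns to the good state with known probability $\mu$.

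The two actions tie in the mean model. Let the planner choose the safe one, which earns $1/2$. With $W=X/\mu$, the risky action gains

$$\mathbb E\frac1{1+W}-\frac12=\frac14\,\mathbb E\frac{(W-1)^2}{1+W}\ge\frac{(\mathbb E(W-1)^2)^2}{4\,\mathbb E[(1+W)(W-1)^2]}$$

by Cauchy–Schwarz. Here $\mathbb E(W-1)^2=(1-\mu)/(b+\mu)\in[1/(3b),1/b]$. Weighting by $W$ changes the law of $X$ to $\mathrm{Beta}(b+1,m-b)$. Under that law, $W$ has mean within $1/b$ of one and variance at most $2/b$. Hence $\mathbb E[W(W-1)^2]\le3/b$, and

$$\text{gain}\ge\frac1{144\,b}.\tag{7}$$

To realize this example, concentrate $\nu$ on the bad state and let the risky data be $c$ self-transitions. Then $b=\alpha_1$ and $\mu=\epsilon$. This proves the lower bound for $B<12$.

**Many Arms: one counter can test every arm.** The states are a start state $-$ and states $0_i,+_i$ for $i\le K$. The distribution $\nu$ is concentrated on $-$. Let $n=\lceil\alpha\rceil$, so that $n\le c$ and $n\le2\alpha_1$. The data are as follows.

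- At $-$, action $i$ leads to $0_i$. These rows are known.
- At $0_i$, the single action has $n$ observed transitions to $+_i$ and $c-n$ self-transitions.
- At $+_i$, action *stay* remains there and action *back* leads to $0_i$. These rows are known.

Each known row also resets to $-$ with probability $\epsilon$. Action *stay* pays 1 and all others pay 0.

Let $L_i$ be the probability of leaving $0_i$, and $F_i$ the probability that a departure goes to $+_i$. They are independent, with $F_i\sim\mathrm{Beta}(n,\alpha_1)$ and $L_i\sim\mathrm{Beta}(n+\alpha_1,c-n)$. In particular, $\mathbb E[1/L_i]\le1/\epsilon$ and $\mathbb EL_i\le3\epsilon$.

By the renewal-reward theorem, always using arm $i$ and *stay* earns $F_i/(Y_i+F_i)$, where $Y_i=\epsilon/(1-\epsilon)+\epsilon/L_i$. Let $\phi(F_i)$ be the average of this return over $L_i$. Since $\mathbb EY_i\le2$ and $\mathbb E[1/Y_i]\le3$, Jensen's inequality gives

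$$\phi'\ge\mathbb E\frac1{Y_i+2+1/Y_i}\ge\frac17\quad\text{on }[0,1].$$

The policy $\pi_p$ uses a fixed arm and earns $\mathbb E\phi(F_1)$.

Our controller has $k$ search states and $K$ commitment states. While searching, it picks an arm uniformly at $-$. It counts arrivals at $+_i$, takes *back* after each one, and clears its counter at $-$. On reaching $k$ arrivals, it commits to arm $i$ forever. During a test, the environment's state holds the arm's identity, so the counter does not have to.

An attempt on arm $i$ succeeds with probability $(1-\epsilon)^kF_i^k$. The controller therefore commits to $i$ with probability $w_i/\sum_lw_l$, where $w_i=F_i^k/\mathbb EF_i^k$. The beta moments give

$$\kappa:=\mathrm{Cov}(w_1,F_1)=\frac{k\alpha_1}{(n+\alpha_1)(n+\alpha_1+k)},$$

$$\mathrm{Cov}(w_1^2,F_1)\le2\kappa\,\mathbb Ew_1^2,\qquad\mathbb Ew_1^2\le(1+k/n)^k\le\exp(k^2/n).$$

Assume $K\ge2\exp(k^2/n)$, and put $\Delta=(w_1-w_2)(F_1-F_2)\ge0$. Then $\mathbb E\Delta=2\kappa$ and

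$$\mathbb E\Big[\Delta\sum_lw_l\Big]=2\,\mathrm{Cov}(w_1^2,F_1)+2(K-2)\kappa\le4(K-1)\kappa.$$

By symmetry, the bound on $\phi'$ and Cauchy–Schwarz, the controller gains

$$\mathbb E\,\frac{\sum_{i<l}(w_i-w_l)(\phi(F_i)-\phi(F_l))}{K\sum_lw_l}\ \ge\ \frac{K-1}{14}\,\mathbb E\frac{\Delta}{\sum_lw_l}\ \ge\ \frac\kappa{14}\ \gtrsim\ \min\Big\{1,\frac k\alpha\Big\}.\tag{8}$$

For $B\ge12$, take $K=\lfloor B/2\rfloor$ and $k=\lfloor\min\{B/2,\sqrt{n\log(K/2)}\}\rfloor\ge1$. Then $k+K\le B$ and the assumption on $K$ holds. Eq. 8 completes the proof of Theorem 2. ∎

### 6.3 Both Unintended Consequences Are Needed

In this section we alter the prior and compare with an optimal policy for its own posterior mean.

**Without a common mean, about $\alpha$ memory states give a constant gain.** In Many Arms, replace $-$ by copies $-_1,\dots,-_K$. Concentrate the prior mean of the rows at $-_i$, $0_i$ and $+_i$ on $-_i$, and keep all magnitudes. Choosing arm $i$ at $-_i$ is optimal in the mean model and earns $\mathbb E\phi(F_1)$.

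The environment now retains the arm's identity through resets, so one commitment state is enough. For $B\ge2$, take $k=B-1$ and $K=\lceil2\exp(k^2/n)\rceil$. Eq. 8 gives a gain $\gtrsim\min\{1,B/\alpha\}$. The linear dependence on $B$ in Theorem 1 therefore cannot be improved for general priors.

**Without magnitudes proportional to the counts, no memory is needed.** Give every row the prior $\mathrm{Dirichlet}(\alpha\nu)$ with fixed $\alpha\ge2$. In the Two-State Chain, let $\nu$ put mass $1/\alpha$ on the bad state. After $c$ self-transitions, the risky exit probability is $\mathrm{Beta}(1,c+\alpha-1)$. The other rows can be given any desired values by sufficiently large counts. Eq. 7 applies with $b=1$, so the worst-case gain is at least $1/144$, however large $\alpha$ and $c$ are.

## 7 Discussion

**Extension to Hierarchical Priors.** Suppose that $\nu$ is drawn from an arbitrary distribution, that the rows are then drawn independently from $\mathrm{Dirichlet}(\alpha\nu)$, and that every pair is sampled $c$ times. Choose

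$$\gamma_p=\frac{\gamma c}{c+\alpha}.$$

Given $\nu$ and the data, the true posterior is the implied posterior. Since $\pi_p$ does not depend on $\nu$, our upper bounds can be averaged over both. Discount regularization is then within $2/\alpha$ in expected return per step of *every* method that outputs a stationary policy, even one that is told $\nu$. This includes every rule for choosing state-action-specific regularization from the data.

**Limitations.** The guarantees are Bayesian. They do not protect against a prior that fits the environment poorly, which is the concern of Rathnam et al. The upper bounds hold for all $\gamma$, $\nu$ and counts, whereas the lower bounds use $\gamma\to1$, a point mass $\nu$ and very uneven counts. We have not determined the sharp gain at each fixed $\gamma$, or for uniform $\nu$ with equal counts.

## 8 Conclusion

The Bayesian reading of discount regularization extends beyond the posterior mean. Under the implied prior, the regularized policy is nearly the best stationary policy, and a constant improvement requires on the order of $\alpha$ bits of memory. The common mean and the growing magnitude can make this prior a poor description of an environment. When the prior is appropriate, those same features make certainty equivalence reliable.

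## References

Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Amit, R., Meir, R., and Ciosek, K. Discount factor as a regularizer in reinforcement learning. *ICML*, 2020.

Araya-López, M., Thomas, V., and Buffet, O. Near-optimal BRL using optimistic local transitions. *ICML*, 2012.

Dimitrakakis, C. Robust Bayesian reinforcement learning through tight lower bounds. arXiv:1106.3651, 2011.

Duff, M. O. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

Enriquez, N. and Sabot, C. Random walks in a Dirichlet environment. *Electronic Journal of Probability*, 11, 2006.

Föllmer, H. and Schied, A. Convex measures of risk and trading constraints. *Finance and Stochastics*, 6, 2002.

Hellman, M. E. and Cover, T. M. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.

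Jiang, N., Kulesza, A., Singh, S., and Lewis, R. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.

Kalikow, S. A. Generalized random walk in a random environment. *Annals of Probability*, 9, 1981.

Kolter, J. Z. and Ng, A. Y. Near-Bayesian exploration in polynomial time. *ICML*, 2009.

Leighton, F. T. and Rivest, R. L. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32, 1986.

Mannor, S., Simester, D., Sun, P., and Tsitsiklis, J. N. Bias and variance approximation in value function estimates. *Management Science*, 53, 2007.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

Rathnam, S., Parbhoo, S., Pan, W., Murphy, S. A., and Doshi-Velez, F. The unintended consequences of discount regularization: Improving regularization in certainty equivalence reinforcement learning. *ICML*, 2023.

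Zurek, M. and Chen, Y. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A Concentration of One Episode

We prove the bound on $R-V(y)$ for any reward in $[-1,1]$, with $V$ its optimal value for $(\hat T,\gamma_p)$. The rewards $r\equiv1$ and $r\equiv-1$ then give the bound on $\ell-h$.

We use the following form of an inequality of Pinelis (1994). Suppose that a martingale in Euclidean space starts at zero, has increments of norm at most $b$, and has conditional second moments summing to at most $v$. Then, with probability at least $1-2e^{-p}$, its norm stays below a universal constant times $\sqrt{vp}+bp$.

Let $M=\alpha h$, so that $m(x)\ge M$, and let $k=\lfloor\alpha/8\rfloor$. Run episodes from $(y,z)$ one after another with the same $D$. Let $L$ and $Y$ be the total length and reward of the first $k$. Since $\mathbb E[Y\mid D]=kR$, Jensen's inequality reduces the lemma to

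$$\|(Y-kV(y))_+\|_q\lesssim M\sqrt{q/\alpha}.\tag{9}$$

Write $\mathbb E_t$ for expectation given the history through the choice of $x_t$, without conditioning on $D$. Given this history, the rows of $D$ are Dirichlet with the draws so far added to their parameters.

**Length.** Step $t$ ends its episode with conditional probability at least

$$1-\gamma+\frac{\gamma\,\alpha(x_t)}{m(x_t)+t}\ge\frac{(1-\gamma_p)M}{M+t}=\frac\alpha{M+t}.$$

If $n_t$ episodes end in the first $t$ steps, then $\mathbb Ee^{-n_t}\le(1+t/M)^{-\alpha/2}$. Hence $\Pr(L>t)\le e^k(1+t/M)^{-\alpha/2}$ for integer $t$. For $q\le\alpha/16$, this gives

$$\Pr(L>\lceil M\rceil)\le e^{-\alpha/5},\qquad\|L\|_{2q}\lesssim M.\tag{10}$$

**Martingales.** Let $s_t'$ be the successor at step $t$. Set $s_t'=\dagger$ whenever the episode ends, and $V(\dagger)=0$. Define

$$\xi_t=V(s_t')-\mathbb E_tV(s_t'),\qquad v_t=\mathbb E_t\xi_t^2,\qquad\theta_t(x)=(\mathbb E_tD(x)-\mathbb ED(x))V.$$

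Let $|\theta_t|$ be the Euclidean norm over pairs $x$. The Bellman inequality for $V$ gives

$$r(x_t)+\mathbb E_tV(s_t')\le V(s_t)+|\theta_t|.\tag{11}$$

Summing over the $k$ episodes,

$$Y-kV(y)\le\sum_{t<L}\xi_t+\sum_{t<L}|\theta_t|.\tag{12}$$

A draw from $D(x_t)$ changes one coordinate of $\theta_t$. The change is $V(s_t')-\mathbb E_t[D(x_t)V]$ divided by a number at least $M$. Thus $M\theta_t$, like $\sum_{u<t}\xi_u$, is a martingale with increments of norm at most $2h$ and conditional second moments at most $v_t$.

**Total variance.** Let $\sigma$ be the minimum of $L$, $\lceil M\rceil$ and the first time at which $|\theta_t|>1$. Put $g=h-V\in[0,2h]$. For $t<\sigma$, Eq. 11 gives $\mathbb E_tg(s_t')\ge g(s_t)-2$. Therefore

$$v_t\le\mathbb E_t(g(s_t')-g(s_t))^2\le\mathbb E_t[g(s_t')^2]-g(s_t)^2+8h.$$

Telescoping within each episode,

$$W:=\sum_{t<\sigma}v_t\le4h^2k+8h\lceil M\rceil+N,\qquad N=\sum_{t<\sigma}\big(\mathbb E_t[g(s_t')^2]-g(s_t')^2\big).$$

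The increments of $N$ are bounded by $4h^2$ and have conditional variances at most $16h^2v_t$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get

$$\mathbb E\exp\Big(\frac{N-W/2}{32h^2}\Big)\le1.$$

So $N\le W/2+32h^2\alpha$, and hence $W\le100hM$, with probability at least $1-e^{-\alpha}$.

**Tail bound.** Apply Pinelis's inequality to both martingales, stopped at $\sigma$ or just before $\sum v_t$ would exceed $100hM$. Let $1\le p\le\alpha/C'$ for a large universal $C'$. With probability at least $1-6e^{-p}$, we have $L\le\lceil M\rceil$ and both martingales are $\lesssim M\sqrt{p/\alpha}$ through time $\sigma$. In particular $|\theta_\sigma|<1$, so $\sigma=L$. Eq. 12 then gives

$$Y-kV(y)\lesssim M\sqrt{p/\alpha}.$$

Integrating this tail bound up to $p=\alpha/C'$ contributes $\lesssim M\sqrt{q/\alpha}$ to the $q$-norm. On the remaining event, use $Y-kV(y)\le L+kh$. By Cauchy–Schwarz and Eq. 10, that event contributes $\lesssim M\exp(-\alpha/(2C'q))\lesssim M\sqrt{q/\alpha}$. This proves Eq. 9. ∎

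## B The Value of One Reset

Fix $x$, write $a=\alpha(x)\ge\alpha$, and condition on $D$ and all $\nu_{x'}$ with $x'\ne x$.

**Removing the dependence on $\nu_x$.** Let $U^u$ solve Eq. 4 with $\nu_xU$ replaced by a number $u$. This family does not depend on $\nu_x$, and $U=U^{\hat u}$ for $\hat u=\nu_xU$. By Eq. 3,

$$0\le U^{u'}-U^u\le\gamma(u'-u)\qquad\text{for }u'\ge u.$$

Consequently $U^u-u$ is decreasing in $u$. Also, $u\mapsto u-\nu V-\Psi(U^u-V)$ is a continuous increasing bijection of $\mathbb R$, and it sends $\hat u$ to $X_x$. Let $u_\lambda$ be the preimage of $\lambda$, and put

$$w_\lambda=U^{u_\lambda}-u_\lambda-V+\nu V.$$

Then $w_\lambda$ is decreasing in $\lambda$, and $\Psi(w_\lambda)=-\lambda$. If $X_x\ge\lambda$, then $u_\lambda\le\hat u$, so

$$\nu_x(w_\lambda+V-\nu V)\ge\nu_x(U^{\hat u}-\hat u)=0.\tag{13}$$

**Tail bound.** Let $\lambda\ge2\zeta/q$, $F=(w_0)_+$ and $E=\{y:w_\lambda(y)>-\lambda/2\}$. By Eq. 5,

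$$\nu(E)\le\Big(1+\frac\lambda{2\zeta}\Big)^{-q}\le\frac12.$$

Write $\nu_x(y)=G_y/\sum_{y'}G_{y'}$ with independent $G_y\sim\mathrm{Gamma}(a\nu(y))$. Set

$$S_1=\sum_yG_yF(y),\qquad S_2=\sum_yG_y(V(y)-\nu V),\qquad S_3=\sum_{y\notin E}G_y.$$

Since $w_\lambda\le F$, Eq. 13 implies $\sum_{y\in E}G_yF(y)+S_2\ge\lambda S_3/2$. The first sum is at most $S_1$ and is independent of $S_3$. Moreover, $S_3$ stochastically dominates $G'\sim\mathrm{Gamma}(a/2)$. Taking $G'$ independent of $S_1$, we obtain

$$\Pr(X_x\ge\lambda)\le\Pr(4S_1/G'\ge\lambda)+\Pr(4|S_2|/S_3\ge\lambda).\tag{14}$$

Since $q\le a/16$, we have $\|1/S_3\|_{4q}\le\|1/G'\|_{4q}\le4/a$.

**First term.** Apply Eq. 5 to $w_0$ and expand the power on $\{w_0>0\}$. For $1\le i\le q$, this gives $\binom qi\nu(F^i)\le\zeta^i$, and so $\nu(F^i)\le(2\zeta)^i/q$.

The $i$th cumulant of $S_1$ is $a(i-1)!\,\nu(F^i)$. It is therefore at most the $i$th cumulant of $2\zeta\cdot\mathrm{Gamma}(a/q)$. Moments are polynomials in the cumulants with nonnegative coefficients, so $\|S_1\|_q\le2\zeta(a/q+q)$. By independence,

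$$\|S_1/G'\|_q\le8\zeta(1/q+q/a).$$

**Second term.** For $|t|\le1/(2h)$,

$$\log\mathbb Ee^{tS_2}=-a\sum_y\nu(y)\log\big(1-t(V(y)-\nu V)\big)\le at^2h^2.$$

Taking $t=\pm\sqrt{q/a}/h$ gives $\|S_2\|_{4q}\lesssim h\sqrt{qa}$. By Cauchy–Schwarz and Markov's inequality, the second term of Eq. 14 is at most $\min\{1,(b/\lambda)^{2q}\}$, where $b\lesssim h\sqrt{q/a}$ does not depend on $\lambda$.

Integrating Eq. 14 against $q\lambda^{q-1}\,d\lambda$ gives

$$\mathbb E(X_x)_+^q\le(2\zeta/q)^q+\|4S_1/G'\|_q^q+2b^q.$$

Averaging over the other reset distributions, taking $q$th roots and using $a\ge\alpha$ proves Lemma 2. ∎
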